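# A Short Proof of the Cost Complexity Theorem of Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost complexity theorem of Fang, Sun, Chen and Huai gives a number of task requests that suffices both to aggregate crowdsourced answers accurately and to learn the aggregation function. Its proof combines Hoeffding's inequality, a variance calculation over the worker pool, and the Angluin–Laird theorem on learning with noise. This work proves the theorem, with the same constants, without any of the three. We bound the indicator of a lost vote by a product of affine factors, using the inequality of arithmetic and geometric means once. Averaging this product over answers, workers and training examples gives the whole theorem. The argument also shows that the variance term in the cost is unnecessary.

## 1 Introduction

A crowdsourcing system makes up for unreliable workers by asking several of them the same question. Every answer is paid for, so a basic problem is to determine how many answers are enough for a given quality.

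Several lines of work address this problem. Under the model of [Dawid and Skene, 1979], [Li and Yu, 2014] bounds the error of general score-based aggregation rules, and [Gao *et al.*, 2016] finds the optimal error exponent. [Karger *et al.*, 2014] studies budgets when workers are drawn at random from a pool. [Wang and Zhou, 2016; Heinecke and Reyzin, 2019] bound the number of crowd labels needed for learning. [Fang *et al.*, 2018] defines the *cost complexity* of crowdsourcing, which accounts for both aggregation and parameter learning, and gives a formula for it in its Theorem 1.

The proof of that theorem has three parts. Hoeffding's inequality [Hoeffding, 1963] first bounds the error of a fixed set of workers. The exponent is quadratic in their abilities, so averaging it over the pool takes a variance calculation. Finally, the learning guarantee is quoted from [Angluin and Laird, 1988], where it rests on further tail estimates. We know of no later proof. The argument can be shortened with standard tools, but it then still imports a tail inequality with its exact constant. Recent elementary proofs of Chernoff bounds [Kuszmaul, 2025; Har-Peled, 2025] give up that constant.

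In this work, we use an error bound that is *affine in each vote*. Averaging it over independent votes only replaces each vote by its mean. The learner also holds a vote, in which examples choose among hypotheses, so one bound serves both halves of the theorem. Our contributions are the following:

- We give a complete proof of the theorem that quotes no concentration inequality or learning theorem. It involves no Taylor estimate, entropy estimate, optimization or second moment.
- We obtain a stronger conclusion at no extra effort. The variance term can be deleted, and we control the mean error rate itself, rather than only a geometric mean of error bounds.
- Our error bound holds for every worker set, as the definition of cost complexity requires. The earlier bound needs a sign condition that some worker sets violate.

The ingredients are classical. The product is, up to normalization, the wealth of the bettor of [Kelly, 1956], which [Waudby-Smith and Ramdas, 2024] uses for concentration. Inequality (7) below is a form of Hoeffding's convexity step and appears, in logarithmic form, in [Orabona and Pál, 2016]. The resulting tail bound is a special case of Theorem 1 of [Hoeffding, 1963], and a similar calculation is used for boosting in [Schapire and Singer, 1999]. Comparing each hypothesis directly with the target goes back to [Laird, 1988]. What we contribute is the use of the product itself as the error bound for a worker set, and the reduction of the whole theorem to that product.

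## 2 Overview of Crowdsourcing Workflows

We use the model of [Fang *et al.*, 2018] and spell out the assumptions that are implicit there.

### 2.1 Task Allocation

There are $n$ tasks and a set $\mathcal A$ of $K\ge2$ candidate answers. The truth $y_j$ of task $j$ has distribution $\mathcal D$. A set $U$ of $m$ workers is drawn from a distribution $\mathcal W$, independently of one another and of the truths. Given $U$ and $y_j=k$, the answers $X_j=(x_{1j},\dots,x_{mj})$ are independent, and $x_{ij}=l$ with probability $\pi^{ij}_{kl}$.

### 2.2 Result Inference

**Aggregation.** By answering $l$ on task $j$, worker $i$ gives candidate $k$ a score $As_j(i,k,l)\in[a,b]$, where $a<b$. A worker's scores may depend on that worker's abilities and are drawn together with them. The aggregation function is

$$f(X_j)=\operatorname*{argmax}_{k\in\mathcal A}\sum_{i=1}^m As_j(i,k,x_{ij}), \tag{1}$$

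with ties broken arbitrarily. Its error rate for the worker set $U$ is

$$L_U(f)=\frac1n\sum_{j=1}^n\mathbb P\{f(X_j)\ne y_j\mid U\},$$

and its mean error rate is $\mathbb E_{\mathcal W}L_U(f)$. The expected advantage that worker $i$ gives a wrong answer $g$ over the truth $k$ is

$$\mu_i^{jkg}=\sum_l\pi^{ij}_{kl}\big(As_j(i,g,l)-As_j(i,k,l)\big).$$

[Fang *et al.*, 2018] treats this as a single value $\mu_i$ for each worker. We allow it to depend on $j,k,g$, and let $\mu_i$ be any worker-specific value such that

$$\mathbb E_{\mathcal W}(\mu_i^{jkg})\le\mathbb E_{\mathcal W}(\mu_i)<0\quad\text{for all } j \text{ and } g\ne k. \tag{2}$$

The negative sign says that the pool favors the truth on average. It is tacit in the original statement and cannot be dropped, since majority voting fails for any number of workers who are always wrong. Individual workers may have $\mu_i>0$.

**Parameter learning.** The function $f$ is an unknown member of a finite class $\mathcal H$. An oracle supplies $n$ independent copies $(X_j,\tilde y_j)$ of an example $(X,\tilde y)$ satisfying

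$$\mathbb P\{\tilde y\ne f(X)\mid X\}\le\eta<\tfrac12. \tag{3}$$

The learner returns any $\hat h\in\mathcal H$ that agrees with the largest number of examples. The error of a hypothesis $h$ is $L_f(h)=\mathbb P\{h(X)\ne f(X)\}$. If the same workers answer all tasks, this paragraph is read conditionally on $U$.

Condition (3) is the bounded noise condition of [Massart and Nédélec, 2006]. It covers the oracle described in [Fang *et al.*, 2018], which returns $f(X)$. It also covers independent label noise of rate at most $\eta$, which is the hypothesis of the Angluin–Laird theorem used there.

## 3 The Cost Complexity of Crowdsourcing

Asking $m$ workers to answer $n$ tasks each costs $mn$ requests.

**Definition 1** [Fang *et al.*, 2018]**.** *Suppose that for all $m,n\ge1$ and every worker set $U$ we have bounds $\eta_U$ and $\epsilon_n$ with*

$$L_U(f)\le\eta_U,\qquad \mathbb P\{L_f(\hat h)\le\epsilon_n\}\ge1-\delta. \tag{4}$$

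*Put $\eta_m=\exp(\mathbb E_{\mathcal W}\ln\eta_U)$. If $\eta_m\le\eta$ and $\epsilon_n\le\epsilon$ whenever $m\ge M$ and $n\ge N$, then $\mathcal O^{\mathcal W}(\epsilon,\eta,\delta,f)=N\times M$ is called a cost complexity.*

A cost complexity is thus a sufficient budget. The original definition abbreviates the two size conditions to $mn\ge\mathcal O^{\mathcal W}$, while the original proof imposes them separately, as we do. They must be separate, because additional tasks do not make a single worker more accurate.

## 4 Main Results

We first state the theorem, then prove one lemma, and then apply the lemma to aggregation and to learning.

**Theorem 1.** *In the setting of Section 2, let $\epsilon,\eta\in(0,\frac12)$ and $\delta\in(0,\frac14)$. Then a cost complexity is given by*

$$\mathcal O^{\mathcal W}(\epsilon,\eta,\delta,f)=\underbrace{\frac{2}{\epsilon^2(1-2\eta)^2}\ln\frac{2|\mathcal H|}{\delta}}_{N}\times\underbrace{\frac{2(b-a)^2\ln\frac{K-1}{\eta}+\mathbb D_{\mathcal W}(\mu_i)}{\mathbb E^2_{\mathcal W}(\mu_i)}}_{M}, \tag{5}$$

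*where $\mathbb D_{\mathcal W}$ denotes variance. Moreover, $\mathbb E_{\mathcal W}L_U(f)\le\eta$ for $m\ge M$. Both claims remain true if $\mathbb D_{\mathcal W}(\mu_i)$ is deleted and $2|\mathcal H|$ is replaced by $|\mathcal H|$.*

**Remarks.** Formula (5) is Equation (7) of [Fang *et al.*, 2018], with its leading minus sign moved into the second factor. The last two sentences of the theorem are additions.

For $0<\gamma<1$, define

$$\Phi_\gamma(z_1,\dots,z_t)=\prod_{i=1}^t\frac{1+\gamma z_i}{\sqrt{1-\gamma^2}}. \tag{6}$$

**Lemma 1.** *Let $Z=(Z_1,\dots,Z_t)$ have independent coordinates in $[-1,1]$.*

*(a) $\mathbb P\{\sum_iZ_i\ge0\}\le\mathbb E\,\Phi_\gamma(Z)=\Phi_\gamma(\mathbb EZ)$.*

*(b) If $\mathbb EZ_i\le-\gamma$ for all $i$, then $\mathbb E\,\Phi_\gamma(Z)\le(1-\gamma^2)^{t/2}\le e^{-t\gamma^2/2}$.*

*Proof.* For $z\in[-1,1]$, the number $1+\gamma z$ is the average of $1+\gamma$ and $1-\gamma$ with weights $\frac{1+z}2$ and $\frac{1-z}2$. An arithmetic mean is at least the geometric mean, so

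$$1+\gamma z\ \ge\ (1+\gamma)^{\frac{1+z}2}(1-\gamma)^{\frac{1-z}2}=\sqrt{1-\gamma^2}\,\Big(\frac{1+\gamma}{1-\gamma}\Big)^{z/2}. \tag{7}$$

Multiplying over $i$ shows that $\Phi_\gamma(Z)$ is positive, and is at least $1$ when $\sum_iZ_i\ge0$. This gives the inequality in (a), and independence gives the equality. In (b), each factor of $\Phi_\gamma(\mathbb EZ)$ is at most $(1-\gamma^2)/\sqrt{1-\gamma^2}=\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$. □

*Proof of Theorem 1.* Rescale the scores so that $b-a=1$, which changes neither $f$ nor (5).

*Workers vote on answers.* Put $\gamma=-\mathbb E_{\mathcal W}(\mu_i)\in(0,1]$. If $\gamma=1$, then almost surely every worker scores the truth strictly highest, and we take $\eta_U=L_U(f)$, which is almost surely $0$. So assume $\gamma<1$.

Given $U$ and $y_j=k$, the differences $As_j(i,g,x_{ij})-As_j(i,k,x_{ij})$ are independent over $i$, lie in $[-1,1]$, and have means $\mu_i^{jkg}$. An error requires their sum to be nonnegative for some $g\ne k$. By Lemma 1(a),

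$$\mathbb P\{f(X_j)\ne k\mid U,\,y_j=k\}\le\sum_{g\ne k}\Phi_\gamma(\mu_1^{jkg},\dots,\mu_m^{jkg}). \tag{8}$$

Let $\eta_U$ be the average of the right side over $j$ and $k\sim\mathcal D$. Then $L_U(f)\le\eta_U$ for every $U$. The workers are independent, so (2) and Lemma 1(b) give

$$\mathbb E_{\mathcal W}\,\eta_U\le(K-1)e^{-m\gamma^2/2}\le\eta\qquad\text{for } m\ge\frac2{\gamma^2}\ln\frac{K-1}\eta .$$

Both $\mathbb E_{\mathcal W}L_U(f)$ and the geometric mean $\eta_m$ are at most $\mathbb E_{\mathcal W}\,\eta_U$.

*Examples vote on hypotheses.* Put $\beta=\sqrt{\frac2n\ln\frac{|\mathcal H|}\delta}$ and $\epsilon_n=\beta/(1-2\eta)$. We may assume $\beta<1$, since otherwise $L_f(\hat h)\le\epsilon_n$ always holds. Fix $h$ with $L_f(h)>\epsilon_n$, and consider the differences of indicators

$$V_j=\mathbf I(h(X_j)=\tilde y_j)-\mathbf I(f(X_j)=\tilde y_j).$$

If $h(X_j)=f(X_j)$, then $V_j=0$. Otherwise (3) gives $\mathbb E(V_j\mid X_j)\le\eta-(1-\eta)$. Hence $\mathbb EV_j\le-(1-2\eta)L_f(h)\le-\beta$.

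Since $f\in\mathcal H$, the learner can return $h$ only if $\sum_jV_j\ge0$. By Lemma 1, this has probability at most $e^{-n\beta^2/2}=\delta/|\mathcal H|$. Summing over such $h$ gives $\mathbb P\{L_f(\hat h)>\epsilon_n\}\le\delta$. Finally,

$$\epsilon_n\le\epsilon\qquad\text{for } n\ge\frac{2}{\epsilon^2(1-2\eta)^2}\ln\frac{|\mathcal H|}\delta .$$

The two thresholds are the reduced ones in the last sentence of the theorem, and they are at most $M$ and $N$ respectively. □

The proof of the theorem is now complete, and the remaining results are by-products. The first is Theorem 2 of [Fang *et al.*, 2018], with the sign condition it needs. A bound of this form is also given in [Li and Yu, 2014].

**Corollary 1.** *Fix $U$. If $\mu_i^{jkg}\le\mu_i$ for all $i,j$ and $g\ne k$, and $\sum_i\mu_i\le0$, then*

$$L_U(f)\le(K-1)\exp\Big(-\frac{(\sum_i\mu_i)^2}{2m(b-a)^2}\Big). \tag{9}$$

*Proof.* Let $b-a=1$ and $\gamma=-\frac1m\sum_i\mu_i\in[0,1]$. For $\gamma=0$ the bound is trivial, and for $\gamma=1$ the error is zero. Otherwise use (8), which holds for any $\gamma\in(0,1)$. The positive numbers $1+\gamma\mu_i^{jkg}$ have average at most $1-\gamma^2$, so their product is at most $(1-\gamma^2)^m$. Each term of (8) is therefore at most $e^{-m\gamma^2/2}$. □

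The second result applies Lemma 1 only to the examples on which $h$ and $f$ differ. This recovers the $1/\epsilon$ rate known from [Laird, 1988]. It also shows that the budget (5) suffices after rounding to whole numbers of workers and tasks.

**Corollary 2.** *In the setting of Theorem 1, let*

$$m=\Big\lceil\frac{2(b-a)^2}{\mathbb E^2_{\mathcal W}(\mu_i)}\ln\frac{K-1}\eta\Big\rceil,\qquad n=\Big\lceil\frac{2}{\epsilon(1-2\eta)^2}\ln\frac{|\mathcal H|}\delta\Big\rceil .$$

*Then $\eta_m\le\eta$, $\mathbb E_{\mathcal W}L_U(f)\le\eta$ and $\mathbb P\{L_f(\hat h)\le\epsilon\}\ge1-\delta$, at cost $mn\le2\epsilon\,\mathcal O^{\mathcal W}<\mathcal O^{\mathcal W}$.*

*Proof.* The first two claims were shown above. Put $\theta=1-2\eta$ and fix $h$ with $p=L_f(h)>\epsilon$. Condition on $X_1,\dots,X_n$, and let $T$ count the indices with $h(X_j)\ne f(X_j)$. The corresponding $V_j$ are independent with means at most $-\theta$, and the others vanish. By Lemma 1, the conditional probability of $\hat h=h$ is at most $(1-\theta^2)^{T/2}\le(1-\theta^2/2)^T$. As $T$ is binomial with parameters $n$ and $p$,

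$$\mathbb P\{\hat h=h\}\le(1-p\theta^2/2)^n\le e^{-n\epsilon\theta^2/2}\le\delta/|\mathcal H|.$$

Summing over such $h$ proves the third claim. The number rounded to obtain $m$ lies between $2\ln2>1$ and $M$, so $m\le2M$. The number rounded to obtain $n$ is $\epsilon N-\frac{2\ln2}{\epsilon\theta^2}<\epsilon N-1$, so $n\le\epsilon N$. □

## 5 Case Studies

### 5.1 Theoretical Analysis

Let $K=2$, and let worker $i$ be correct with probability $w_i$. The three rules studied in [Fang *et al.*, 2018] are covered by substituting the following values in Theorem 1, whenever $\mathbb E_{\mathcal W}(\mu_i)<0$.

| Rule | Score | $\mu_i$ | $b-a$ |
|---|---|---|---|
| Majority voting | $\mathbf I(l=k)$ | $1-2w_i$ | $1$ |
| Weighted majority voting | $w_i\mathbf I(l=k)$ | $w_i(1-2w_i)$ | $1$ |
| Homogeneous Dawid–Skene | $\ln\pi^{ij}_{kl}$ | $(1-2w_i)\ln\frac{w_i}{1-w_i}$ | $\ln\frac{1-\rho}\rho$ |

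The last row assumes $w_i\in[\rho,1-\rho]$ for some $\rho\in(0,\frac12)$, so that the scores are bounded. Majority voting has no parameters to learn, so only the factor $M$ is needed for it.

### 5.2 A Worked Example

Consider binary majority voting with a pool in which 90% of the workers are always right and 10% are always wrong. Then $\gamma=0.8$. If $U$ contains $s$ workers of the second kind, (8) gives

$$\eta_U=3^{s}\,(1/3)^{m-s},\qquad\mathbb E_{\mathcal W}\,\eta_U=(0.1\cdot3+0.9/3)^m=0.6^m .$$

For $\eta=0.01$, ten workers therefore suffice, while (5) asks for fifteen.

When $s=m$, the true error is $1$, but the right side of (9) is $e^{-m/2}$. So (9) fails without its sign condition and cannot serve as $\eta_U$ for every $U$, which is how the original proof uses it. The product in (8) has no such restriction.

## 6 Conclusion

We have proved the cost complexity theorem of crowdsourcing from a single product inequality. The two factors of the cost have the same source: a vote with expected margin $\gamma$ against $R$ rivals is lost with probability at most $\alpha$ once there are $2\gamma^{-2}\ln(R/\alpha)$ voters. In aggregation the voters are workers, and in parameter learning they are examples.

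## References

[Angluin and Laird, 1988] Dana Angluin and Philip Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[Dawid and Skene, 1979] A. Philip Dawid and Allan M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

[Fang *et al.*, 2018] Yili Fang, Hailong Sun, Pengpeng Chen, and Jinpeng Huai. On the cost complexity of crowdsourcing. In *IJCAI*, pages 1531–1537, 2018.

[Gao *et al.*, 2016] Chao Gao, Yu Lu, and Dengyong Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, pages 603–611, 2016.

[Har-Peled, 2025] Sariel Har-Peled. An easy proof of a weak version of Chernoff inequality. arXiv:2507.02759, 2025.

[Heinecke and Reyzin, 2019] Shelby Heinecke and Lev Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

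[Karger *et al.*, 2014] David R. Karger, Sewoong Oh, and Devavrat Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62(1):1–24, 2014.

[Kelly, 1956] John L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

[Kuszmaul, 2025] William Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

[Laird, 1988] Philip D. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

[Li and Yu, 2014] Hongwei Li and Bin Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.

[Massart and Nédélec, 2006] Pascal Massart and Élodie Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

[Orabona and Pál, 2016] Francesco Orabona and Dávid Pál. Coin betting and parameter-free online learning. In *NIPS*, 2016. arXiv:1602.04128.

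[Schapire and Singer, 1999] Robert E. Schapire and Yoram Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

[Wang and Zhou, 2016] Lu Wang and Zhi-Hua Zhou. Cost-saving effect of crowdsourcing learning. In *IJCAI*, pages 2111–2117, 2016.

[Waudby-Smith and Ramdas, 2024] Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.
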